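# Morozov's discrepancy principle fails for the regularized Gauss-Newton method in the inverse potential problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteratively regularized Gauss-Newton method for reconstructing a planar star-shaped source from its boundary flux. The boundary is parametrized in $H^s$, $s>3/2$, the regularization parameters decrease geometrically, the initial guess is close to the solution, and the noise is deterministic of level $\delta$. We prove that Morozov's discrepancy principle does not turn this iteration into a regularization method. For every initial guess and a Baire generic solution near it, even among $C^\infty$ boundaries, the worst-case $H^s$-error is unbounded as $\delta\to0$, whatever the safety factor $\tau$. Divergence also occurs under Hölder source conditions with any exponent below $1/2$. On balls in $H^{s+p}$, $0<p\le s$, every threshold for the residual has a worst-case error of order at least $(\ln\ln\frac1\delta)^{-p}$, whereas a Lepskij-type rule applied to the same iterates attains the optimal order $(\ln\frac1\delta)^{-p}$.

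AMS classification scheme numbers: 65J20, 65J15, 35R30

## 1. Introduction

The identification of a shape or a coefficient from indirect measurements leads to an ill-posed equation
$$F(x^\dagger)=y\tag{1}$$
with a Fréchet differentiable operator $F:D(F)\subset\mathcal X\to\mathcal Y$ between real Hilbert spaces. Instead of $y$ one is given data $y^\delta$ and a number $\delta$ such that
$$\|y-y^\delta\|\le\delta.\tag{2}$$
Starting from an initial guess $x_0$, Bakushinskii's *iteratively regularized Gauss-Newton method* (IRGNM) [1] computes
$$x_{n+1}=\operatorname{argmin}_{x\in\mathcal X}\Big(\|F(x_n)+F'[x_n](x-x_n)-y^\delta\|^2+\alpha_n\|x-x_0\|^2\Big),\qquad \alpha_n=\alpha_0q^n,\tag{3}$$
where $\alpha_0>0$ and $q\in(0,1)$. The iteration is usually terminated at
$$n_\varphi:=\min\{n\in\mathbb N_0:\operatorname{res}_n\le\varphi\},\qquad \operatorname{res}_n:=\|F(x_n)-y^\delta\|,\tag{4}$$
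with the threshold $\varphi=\tau\delta$, $\tau>1$. This is *Morozov's discrepancy principle*.

Blaschke, Neubauer & Scherzer [4] proved that this rule is order optimal under Hölder source conditions
$$x_0-x^\dagger=(F'[x^\dagger]^*F'[x^\dagger])^\mu w,\qquad\|w\|\le\varrho,\tag{5}$$
with $\mu\le1/2$, and Hohage [7] treated logarithmic source conditions. Both results rest on nonlinearity conditions of the type
$$F'[\tilde x]=\mathcal R(\tilde x,x)F'[x]+\mathcal Q(\tilde x,x),\quad\|I-\mathcal R\|\le C\|\tilde x-x\|,\quad\|\mathcal Q\|\le C\|F'[x^\dagger](\tilde x-x)\|.\tag{6}$$
Jin & Tautenhahn [8] showed that for $\mu\ge1/2$, small $\varrho$ and suitable scaling, Lipschitz continuity of $F'$ suffices for the rate $\mathrm O(\sqrt\delta)$. They state the case $\mu<1/2$ as an open problem.

Bauer & Hohage [2] proposed a different stopping rule, based on the balancing principle of Lepskij [11] (see also [12], and [3] for random noise). They proved its optimality under the Lipschitz condition for $\mu\ge1/2$, and under (6) for weaker source conditions. In their theory it improves the rate of the discrepancy principle only for very smooth solutions. One of their test examples is the inverse potential problem, a standard exponentially ill-posed benchmark [6, 7]. They were unable to check (6) for it. They also report that $\tau$ had to be raised to $4$, because otherwise the residual did not reach the threshold at small noise levels.

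We show that for the continuous problem no value of $\tau$ is large enough. All results concern the planar problem in $\mathcal X=H^s$, $s>3/2$, with $x_0$ and $x^\dagger$ in a small ball around an arbitrary star-shaped curve. Errors are measured in $\mathcal X$, for the worst data satisfying (2).

- For every $x_0$ and generic $x^\dagger$, the error of the discrepancy principle is unbounded as $\delta\to0$, for all $\tau$ (Theorem 5.4).
- For every $x^\dagger$, every $\mu<1/2$ and every $\varrho>0$, there are initial guesses satisfying (5) for which this error tends to infinity. Suitable random initial guesses have this property almost surely (Theorem 5.5).
- No threshold $\varphi$ is order optimal on a ball in $H^{s+p}$, $0<p\le s$, even if $p$ is known (Theorem 6.1).

The iteration itself is not at fault. The estimates needed for these theorems also show that it converges when stopped by the Lepskij rule, with the rates of the linear theory (Theorem 4.5). Thus the question in [8] has a negative answer for a classical problem on which the IRGNM is otherwise order optimal. We know of no earlier result of this kind.

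The reason for the failure is simple. The mean value of the data is proportional to the area of the source, which is a quadratic function of $x$. Hence a Newton step leaves behind a residual of the size of its squared length. The steps typically shrink so slowly that the iteration fits the noise before this residual drops to $\tau\delta$. To make this rigorous we must exclude an accidentally small residual at *every* earlier step, and we must control the iteration after it has begun to fit the noise.

We use norms depending on $\alpha$ to compensate for a loss of one derivative, in the spirit of the Nash-Moser technique [13]. The underlying inequalities come from classical polynomial approximation in the complex plane [5]. Other ways around conditions like (6), with modified Newton methods, were developed by Potthast [15] and Kaltenbacher [10].

Section 2 describes the problem and the stopping rules, and section 3 contains the estimates for the forward operator. In section 4 we compare the IRGNM with linear Tikhonov regularization and treat the Lepskij rule. The main results are proved in sections 5 and 6 and discussed in section 7.

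## 2. The inverse potential problem and the stopping rules

We identify $\mathbb R^2$ with $\mathbb C$ and set $\Gamma:=\{|z|=R\}$. A $2\pi$-periodic function $x$ with $0<x<R$ describes the domain $\Omega_x:=\{r\mathrm e^{it}:0\le r<x(t)\}$. The forward operator is $F(x):=\partial u/\partial n|_\Gamma$, where
$$\Delta u=\chi_{\Omega_x}\ \text{ for }|z|<R,\qquad u=0\ \text{ on }\Gamma.$$
The periodic Sobolev spaces carry the norms $\|h\|_{H^r}^2=2\pi\sum_k(1+k^2)^r|\hat h_k|^2$. We take $\mathcal X=H^s$, $\mathcal Y=L^2(\Gamma)$ and $D(F)=\{x\in\mathcal X:0<x<R\}$. Norms and inner products without subscript are those of $\mathcal X$ and $\mathcal Y$.

**Assumption 2.1** *The numbers $s>3/2$, $R>0$, $\alpha_0>0$, $q\in(0,1)$ and a curve $x_{\rm ref}\in D(F)$ are arbitrary but fixed. The set $\mathcal B\subset\mathcal X$ is the open ball around $x_{\rm ref}$ with a radius $\varepsilon_0$ which is sufficiently small in terms of these quantities.*

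This assumption is in force throughout. The letters $C,c$ denote positive constants depending only on $s,R,\alpha_0,q,x_{\rm ref}$, and not on $\varepsilon_0$. We write $\ell:=\ln(1/\delta)$.

**Definition 2.1 (residual rules)** *For $x_0,x^\dagger\in\mathcal B$ and $\varphi>0$ let*
$$\operatorname{err}(\delta,\varphi;x_0,x^\dagger):=\sup\|x_{n_\varphi}-x^\dagger\|.$$
*The supremum is taken over all $y^\delta$ satisfying (2) for which the iteration stays in $D(F)$ up to a finite index $n_\varphi$.*

So our lower bounds will not come from a breakdown of the iteration.

**Definition 2.2 (Lepskij stopping rule, cf. [2])** *Let $N_{\max}$ be the largest $n$ with $\alpha_n\ge\delta^2$, and*
$$n_*:=\min\Big\{n\le N_{\max}:\ \|x_n-x_m\|\le\frac{4\delta}{\sqrt{\alpha_m}}\ \text{ for all }m=n+1,\dots,N_{\max}\Big\}.$$

For $g\in\mathcal Y$ let $f_g$ be the holomorphic function in $|z|<R$ with $\operatorname{Im}f_g(0)=0$ whose real part has boundary values $g$. Green's formula gives
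$$\langle F(x),g\rangle=\int_0^{2\pi}\!\int_0^{x(t)}\operatorname{Re}f_g(r\mathrm e^{it})\,r\,dr\,dt.$$
Hence $F$ is smooth, and
$$\langle F'[x]h,g\rangle=\int_0^{2\pi}h\,\psi_{x,g}\,dt,\qquad\psi_{x,g}(t):=x(t)\operatorname{Re}f_g(x(t)\mathrm e^{it}),\tag{7}$$
$$\langle F''[x](h,k),g\rangle=\int_0^{2\pi}hk\,\operatorname{Re}(f_g+zf_g')\big|_{z=x(t)\mathrm e^{it}}\,dt.\tag{8}$$
In particular $\|F'[x]^*g\|_{H^{2s}}=\|\psi_{x,g}\|_{L^2}$. Both $F$ and $F'$ are Lipschitz continuous as long as the curves keep a fixed distance from $\Gamma$. Truncating the Taylor series of $f_g$ shows that the singular values of $F'[x]$ decay at least exponentially. Finally, the choice $g=1$ yields the area identity
$$\langle F(x+h)-F(x)-F'[x]h,\,1\rangle=\tfrac12\|h\|_{L^2}^2.\tag{9}$$

## 3. Estimates for the forward operator

Choose $d\in(0,1]$ with $2d\le x_{\rm ref}\le R-2d$, and put
$$\kappa:=\tfrac13\big(s-\tfrac32\big),\qquad s':=s-\tfrac32\kappa>\tfrac32,$$
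$$\mathcal C:=\{x\in\mathcal X:\ d\le x\le R-d,\ \|x-x_{\rm ref}\|_{H^{s'}}\le1\}.$$
For small $\varepsilon_0$, the set $\mathcal C$ contains every $x\in\mathcal X$ with $\|x-x_{\rm ref}\|_{H^{s'}}\le2\varepsilon_0$. We fix a *centre* $\bar x\in\mathcal C$ and write $T:=F'[\bar x]$, $\Omega:=\Omega_{\bar x}$ and $\psi_g:=\psi_{\bar x,g}$. All constants are uniform in the centre.

For $0<\alpha\le\alpha_0$ let
$$\nu=\nu(\alpha):=1+\ln(\alpha_0/\alpha),\qquad\omega=\omega(\alpha):=\nu^{3/2-s}=\nu^{-3\kappa}.$$
The number $\nu$ is the frequency resolved by the regularization parameter $\alpha$. We use the norms
$$|h|_\alpha:=\|h\|+\nu^s\|h\|_{L^2},\qquad\{g\}_\alpha:=\nu^{-s}\|\psi_g\|_{L^2}+\sqrt\alpha\,\|g\|$$
on $\mathcal X$ and $\mathcal Y$, and their duals
$$|f|_\alpha^*:=\sup_{h\ne0}\frac{\langle f,h\rangle}{|h|_\alpha},\qquad[\xi]_\alpha:=\sup_{g\ne0}\frac{\langle\xi,g\rangle}{\{g\}_\alpha}.$$
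Both $|h|_\alpha$ and $[\xi]_\alpha$ grow as $\alpha$ decreases. By (7) and interpolation,
$$\begin{gathered}|f|_\alpha^*\le\|f\|,\qquad[\xi]_\alpha\le\alpha^{-1/2}\|\xi\|,\qquad[Th]_\alpha\le|h|_\alpha,\\ \|h\|_{H^r}\le\nu^{r-s}|h|_\alpha\quad(0\le r\le s),\qquad\|h\|_\infty\le C\nu^{1/2-s}|h|_\alpha.\end{gathered}\tag{10}$$
We denote by $P_M$ the projection onto the Fourier modes with $1+k^2\le M^2$.

**Lemma 3.1** *For all $h\in\mathcal X$ and $g\in\mathcal Y$,*
$$|h|_\alpha\le C\big(\|h\|+[Th]_\alpha\big),\tag{11}$$
$$\{g\}_\alpha\le C\big(|T^*g|^*_\alpha+\sqrt\alpha\,\|g\|\big).\tag{12}$$
*If $\omega|e|_\alpha\le c$, then $d/2\le\bar x+e\le R-d/2$, and for all $h,k,g$*
$$\|F'[\bar x+e]^*g\|_{H^{2s}}\le C\nu^s\{g\}_\alpha,\qquad\big[F''[\bar x+e](h,k)\big]_\alpha\le C\omega|h|_\alpha|k|_\alpha.\tag{13}$$

Letting $\alpha\to0$ in (11) shows that $T$ is injective.

**Proof**

*Preliminaries:* The set $\mathcal C$ is bounded in $C^{1,\gamma}$ for some $\gamma>0$. We use two classical facts.

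Let $\Phi$ map the unit disc conformally onto $\Omega$ with $\Phi(0)=0$, and let $\Psi$ map $\{|w|>1\}$ conformally onto the exterior of $\Omega$ with $\Psi(\infty)=\infty$. By the Kellogg-Warschawski theorem both maps are $C^1$ up to the boundary, and
$$C^{-1}\le|\Phi'|,|\Psi'|\le C.$$
See [14, Theorem 3.6], and [16] for the dependence of the constants on the curve.

Moreover, the operator which maps a density on $\partial\Omega$ to the interior boundary values of its Cauchy integral has norm at most $C$ in $L^2(\partial\Omega)$. Indeed, its kernel differs from that of the circle by at most $C|t-t'|^{\gamma-1}$.

Transplanting to the disc by $\Phi$, and using Cauchy's formula, we obtain
$$\|f_g\|_{L^2(\partial\Omega)}+\sup_{|z|\le d/2}|f_g(z)|\le C\|\psi_g\|_{L^2}.\tag{14}$$

*Step 1:* Let $\|e\|_\infty\le d/(2\nu)$ and $z_e(t):=(\bar x+e)(t)\mathrm e^{it}$. We show that
$$\|f_g\circ z_e\|_{L^2}+\nu^{-1}\|f_g'\circ z_e\|_{L^2}\le C\big(\|\psi_g\|_{L^2}+\sqrt\alpha\,\|g\|\big).\tag{15}$$
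A Taylor polynomial $P$ of $f_g$ of suitable degree $m\le C\nu$ satisfies $|f_g-P|+|f_g'-P'|\le C\sqrt\alpha\|g\|$ for $|z|\le R-d/2$. By (14) it suffices to bound the left side of (15), with $P$ in place of $f_g$, by $C\|P\|_{L^2(\partial\Omega)}$.

Let $\Sigma$ be the set of points at distance at most $2/\nu$ from $\partial\Omega$. Its preimages under $\Phi$ and $\Psi$ lie in the region $\big||w|-1\big|\le C/\nu$, where $|w|^m\le C$. The quadratic means of $P\circ\Phi$ and of $w^{-m}P\circ\Psi$ over circles are largest on the unit circle. Therefore
$$\int_\Sigma|P|^2\le C\nu^{-1}\|P\|_{L^2(\partial\Omega)}^2.$$
The mean value inequality gives
$$|P(z_e(t))|^2+\nu^{-2}|P'(z_e(t))|^2\le C\nu^2\int_{|z-z_0(t)|\le2/\nu}|P|^2.$$
Each point of $\Sigma$ belongs to these discs only for a set of $t$ of measure at most $C/\nu$. Integration over $t$ proves (15).

*Step 2:* By (10), the condition $\omega|e|_\alpha\le c$ implies $\|e\|_\infty\le d/(2\nu)$. The first inequality in (13) follows from (7) and (15). The second follows from (8), (15) and (10), since
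$$|\langle F''[\bar x+e](h,k),g\rangle|\le C\|h\|_\infty\|k\|_{L^2}\,\nu^{s+1}\{g\}_\alpha.$$

For $e=0$, (15) gives $\|\psi_g\|_{H^1}\le C\nu(\|\psi_g\|_{L^2}+\sqrt\alpha\|g\|)$. Choosing $M=2C\nu$ and using $\|(I-P_M)\psi_g\|_{L^2}\le M^{-1}\|\psi_g\|_{H^1}$, we get
$$\|\psi_g\|_{L^2}\le2\|P_M\psi_g\|_{L^2}+\sqrt\alpha\|g\|.$$
Furthermore,
$$\|P_M\psi_g\|_{L^2}^2=\langle T^*g,P_M\psi_g\rangle\le C\nu^s\,|T^*g|^*_\alpha\,\|P_M\psi_g\|_{L^2}.$$
This proves (12).

*Step 3:* We show that for each $\phi\in H^1$ there is $g\in\mathcal Y$ with
$$\|\phi-\psi_g\|_{L^2}\le C\nu^{-1}\|\phi\|_{H^1},\qquad\|g\|\le C\mathrm e^{\nu/4}\|\phi\|_{H^1}.\tag{16}$$
Using $\Phi$, we find a function $f$, holomorphic in $\Omega$ and continuous on $\overline\Omega$, with $\operatorname{Re}f=\phi/\bar x$ on the boundary and $\|f\|_{H^1(\partial\Omega)}\le C\|\phi\|_{H^1}$. Expand $f(\Psi(w))=\sum_{k\in\mathbb Z}c_kw^k$ on the unit circle.

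The function $\sum_{k\le m}c_k(\Psi^{-1})^k$ is holomorphic outside $\overline\Omega$, with a pole of order at most $m$ at infinity. Its Cauchy integral in $\Omega$ is therefore a polynomial $P$ of degree at most $m$, a partial sum of the Faber series. Since $f$ is its own Cauchy integral,
$$\|f-P\|_{L^2(\partial\Omega)}\le C\Big(\sum_{k>m}|c_k|^2\Big)^{1/2}\le\frac C{m+1}\|\phi\|_{H^1}.$$
Also
$$\sup_\Gamma|P|\le(2R/d)^m\sup_{|z|\le d/2}|P|\le C(2R/d)^m\|\phi\|_{H^1}.$$
Now (16) follows with $g=\operatorname{Re}P|_\Gamma$ and $m=\lfloor\nu/(4\ln(2R/d))\rfloor$.

*Step 4:* Apply (16) to $\phi=P_Mh$, with $M=c\nu$ and $c$ so small that $\|\phi-\psi_g\|_{L^2}\le\frac12\|h\|_{L^2}$. Since $\sqrt\alpha\le C\mathrm e^{-\nu/2}$, we have $\{g\}_\alpha\le C\nu^{-s}\|h\|_{L^2}$. Hence
$$\begin{aligned}\|h\|_{L^2}^2&=\int h(h-\phi)\,dt+\int h(\phi-\psi_g)\,dt+\langle Th,g\rangle\\&\le\|h\|_{L^2}\Big(M^{-s}\|h\|+\tfrac12\|h\|_{L^2}+C\nu^{-s}[Th]_\alpha\Big),\end{aligned}$$
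which gives (11). ∎

A wide gap in the spectrum of $T^*T$ would let the iteration come to rest for a while, and the residual could then become small. The next lemma excludes such gaps.

**Lemma 3.2** *For each $\alpha\in(0,\alpha_0]$ the operator $T$ has a singular value $\sigma$ with $c\alpha\le\sigma^2\le C\alpha$. All unit vectors $u,v$ with $Tu=\sigma v$ and $T^*v=\sigma u$ satisfy*
$$|u|_\alpha\le C,\qquad\{v\}_\alpha\le C\sqrt\alpha,\qquad\|u\|_{H^{2s}}\le C\nu^s.\tag{17}$$

We call $(\sigma,u,v)$ a singular triple *of level $\alpha$*.

**Proof**

The bounds (17) follow from (11), (12) and $\|u\|_{H^{2s}}=\sigma^{-1}\|\psi_v\|_{L^2}$. Since $c\le\|T\|\le C$, it remains to find a constant $G\ge1$ such that for all $\alpha\le\alpha_0G^{-4}$ there is a singular value in $[\sqrt\alpha/G,G\sqrt\alpha]$. For such $\alpha$ the numbers $\nu(G^{\pm2}\alpha)$ lie between $\nu/2$ and $2\nu$.

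Suppose that there is no such singular value. Let $V\subset\mathcal Y$ be the finite-dimensional span of the singular vectors with $\sigma>G\sqrt\alpha$.

For $w\in V^\perp$ we have $\|T^*w\|\le G^{-1}\sqrt\alpha\|w\|$. So (12) with parameter $G^{-2}\alpha$ gives
$$\|\psi_w\|_{L^2}\le CG^{-1}\nu^s\sqrt\alpha\,\|w\|.\tag{18}$$
Any $g\in V$ can be written as $g=Th$ with $\|h\|\le\|g\|/(G\sqrt\alpha)$. Using $\|g\|^2=\int h\psi_g\,dt$ and (11) with parameter $G^2\alpha$, we get
$$\|\psi_g\|_{L^2}\ge c\,G\nu^s\sqrt\alpha\,\|g\|.\tag{19}$$

Consider the backward shift $S:\mathcal Y\to\mathcal Y$,
$$Sg:=\operatorname{Re}\frac{f_g(z)-f_g(0)}{z}\Big|_\Gamma.$$
It is surjective and annihilates constants. By (14) and Parseval's identity,
$$\|\psi_{Sg}\|_{L^2}\le C\|\psi_g\|_{L^2},$$
$$\|g\|\le C\big(\|Sg\|+|f_g(0)|+|f_g'(0)|\big)\le C\big(\|Sg\|+\|\psi_g\|_{L^2}\big).$$
The space $S^{-1}(V)$ has larger dimension than $V$, so it contains some $w\in V^\perp$, $w\ne0$. Applying (19) to $Sw$ and (18) to $w$ gives $\|Sw\|\le CG^{-2}\|w\|$. Since $\nu^s\sqrt\alpha\le C$, we also have $\|\psi_w\|_{L^2}\le CG^{-1}\|w\|$. Thus $\|w\|\le CG^{-1}\|w\|$, which is impossible for large $G$. ∎

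**Remark 3.3** Condition (6) is false for this problem. With $\bar x=x^\dagger$ it would imply $\|F(\bar x+h)-F(\bar x)-Th\|=\mathrm O(\|h\|\|Th\|)$ for small $h$. Take $h=\epsilon u$ with $u$ of level $\alpha$. By (17), $\|u\|_{L^2}\ge1/\|u\|_{H^{2s}}\ge c\nu^{-s}$. So by (9) the left side is at least $c\epsilon^2\nu^{-2s}$, while the right side is $\mathrm O(\epsilon^2\sqrt\alpha)$.

## 4. Convergence with the Lepskij stopping rule

Put $r_\alpha(\lambda):=\alpha/(\alpha+\lambda)$ and $K_\alpha:=(\alpha+T^*T)^{-1}T^*$. For $(f,\xi)\in\mathcal X\times\mathcal Y$ let $L_\alpha(f,\xi):=(h,g)$ be the solution of
$$h-T^*g=f,\qquad Th+\alpha g=\xi.$$
Explicitly,
$$h=r_\alpha(T^*T)f+K_\alpha\xi,\qquad g=(\alpha+TT^*)^{-1}(\xi-Tf).$$
For pairs we write $|(h,g)|_\alpha:=|h|_\alpha+\{g\}_\alpha$.

**Lemma 4.1** *There is a constant $C_L\ge1$ such that $|L_\alpha(f,\xi)|_\alpha\le C_L(|f|^*_\alpha+[\xi]_\alpha)$.*

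**Proof**

Let $D:=|f|^*_\alpha+[\xi]_\alpha$ and $H:=\|h\|+\sqrt\alpha\|g\|$. The two equations, together with (10)–(12), give $|(h,g)|_\alpha\le C(H+D)$. They also give
$$\tfrac12H^2\le\|h\|^2+\alpha\|g\|^2=\langle f,h\rangle+\langle\xi,g\rangle\le CD(H+D).$$
Hence $H\le CD$. ∎

Consider one step of (3) with parameter $\alpha$. Write the current iterate as $x=\bar x+e$, the initial guess as $\bar x+b$, the data as $y^\delta=F(\bar x)+\xi$, and the new iterate as $\bar x+e^+$. Put
$$g^+:=\alpha^{-1}\big(y^\delta-F(x)-F'[x](e^+-e)\big),\qquad z^+:=(e^+,g^+),\qquad\hat z:=L_\alpha(b,\xi).$$
The normal equation of (3) reads $e^+-b=F'[x]^*g^+$. With $E:=F'[x]-T$ and $Z(e):=F(\bar x)-F(x)+F'[x]e$, it follows that
$$z^+-\hat z=L_\alpha\big(E^*g^+,\ Z(e)-Ee^+\big).\tag{20}$$
When two sets of inputs with the same centre are compared, $\Delta$ denotes the difference of corresponding quantities.

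**Lemma 4.2** *Let $|e|_\alpha,\|b\|,[\xi]_\alpha\le\eta$ and $\omega\eta\le c$. Then $d/2\le\bar x+e^+\le R-d/2$, and*
$$|z^+-\hat z|_\alpha\le C\omega\eta\,|e|_\alpha.$$
*For two such triples $(e,b,\xi)$,*
$$|\Delta z^+-\Delta\hat z|_\alpha\le C\omega\eta\big(|\Delta e|_\alpha+\|\Delta b\|+[\Delta\xi]_\alpha\big).$$

**Proof**

By (13) we have $|\langle Eh,g\rangle|\le C\omega|e|_\alpha|h|_\alpha\{g\}_\alpha$. The same holds for $\Delta E$, with $\Delta e$ in place of $e$. Moreover $Z(0)=0$ and $Z'(e)k=F''[x](k,e)$. So (20) and Lemma 4.1 give
$$|z^+-\hat z|_\alpha\le C\omega|e|_\alpha\big(|z^+|_\alpha+|e|_\alpha\big).$$
Since $|\hat z|_\alpha\le2C_L\eta$ and $\omega\eta$ is small, we obtain $|z^+|_\alpha\le C\eta$. This yields the first two assertions.

Subtracting two copies of (20) gives
$$|\Delta z^+-\Delta\hat z|_\alpha\le C\omega\eta\big(|\Delta e|_\alpha+|\Delta z^+|_\alpha\big).$$
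Insert $|\Delta z^+|_\alpha\le|\Delta z^+-\Delta\hat z|_\alpha+C_L(\|\Delta b\|+[\Delta\xi]_\alpha)$ and absorb the first term. ∎

For a run of the IRGNM we write $e_n:=x_n-\bar x$, $\nu_n:=\nu(\alpha_n)$ and $\omega_n:=\omega(\alpha_n)$. The quantities $z^+$ and $\hat z$ of the step with parameter $\alpha_n$ are denoted by $z_{n+1}=(e_{n+1},g_{n+1})$ and $\hat z_{n+1}$. Put $\theta:=3\varepsilon_0$. We call a run *$N$-admissible* if
$$\omega_n\big(\|b\|+[\xi]_{\alpha_n}\big)\le\theta\qquad\text{for }n=0,\dots,N.$$

**Lemma 4.3** *(a) Let $m\le N\le\infty$. Let $\eta_n$ be nondecreasing, with $|e_m|_{\alpha_m}\le2\eta_m$ and*
$$\|b\|+[\xi]_{\alpha_n}\le\eta_n\le\theta/\omega_n\qquad\text{for }m\le n\le N.$$
*Then for these $n$ the iterate $x_{n+1}$ is well defined, lies between $d/2$ and $R-d/2$, and*
$$|e_n|_{\alpha_n}+|z_{n+1}|_{\alpha_n}\le C\eta_n,\qquad|z_{n+1}-\hat z_{n+1}|_{\alpha_n}\le C\omega_n\eta_n|e_n|_{\alpha_n}.\tag{21}$$
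*This applies to $N$-admissible runs with $m=0$.*

*(b) For two $N$-admissible runs and $n\le N$ put $D_n:=\|\Delta b\|+[\Delta\xi]_{\alpha_n}$. Then*
$$|\Delta e_n|_{\alpha_n}+|\Delta z_{n+1}|_{\alpha_n}\le CD_n,\qquad|\Delta z_{n+1}-\Delta\hat z_{n+1}|_{\alpha_n}\le C\theta D_n.\tag{22}$$

**Proof**

We have $|h|_{\alpha_0}\le2\|h\|$ and $|h|_{\alpha_{n+1}}\le C_q|h|_{\alpha_n}$ with $C_q:=(1+\ln\frac1q)^s$. Put $C_1:=2C_qC_L$.

If $|e_n|_{\alpha_n}\le C_1\eta_n$ and $\theta$ is small, Lemma 4.2 gives
$$|z_{n+1}|_{\alpha_n}\le(C_L+CC_1^2\theta)\eta_n\le2C_L\eta_n.$$
Hence $|e_{n+1}|_{\alpha_{n+1}}\le C_1\eta_n$, and (a) follows by induction.

In the same way, $|\Delta e_n|_{\alpha_n}\le C_1D_n$ implies $|\Delta z_{n+1}|_{\alpha_n}\le(C_L+C\theta)D_n\le2C_LD_n$. Since $D_n$ is nondecreasing, this proves (b). ∎

We also need approximate solutions of (1) for prescribed data.

**Lemma 4.4** *If $\omega[\xi]_\alpha\le c$, there is $h\in\mathcal X$ with*
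$$|h|_\alpha+\nu^{-s}\|h\|_{H^{2s}}\le C[\xi]_\alpha,\qquad\|h-K_\alpha\xi\|\le C\omega[\xi]_\alpha^2,$$
$$\|F(\bar x+h)-F(\bar x)-\xi\|\le C\sqrt\alpha\,[\xi]_\alpha.$$

**Proof**

Take $b=0$ and keep $\alpha$ fixed. By Lemma 4.2, the map $e\mapsto e^+$ is a contraction of the ball $|e|_\alpha\le2C_L[\xi]_\alpha$. Its fixed point $h$ satisfies
$$h=F'[\bar x+h]^*g^+,\qquad\alpha g^+=F(\bar x)+\xi-F(\bar x+h),\qquad\{g^+\}_\alpha\le C[\xi]_\alpha.$$
The assertions follow from (13) and Lemma 4.2. ∎

**Theorem 4.5** *Let $x_0,x^\dagger\in\mathcal B$, $T=F'[x^\dagger]$, $b=x_0-x^\dagger$ and $\beta(\alpha):=\langle r_\alpha(T^*T)b,b\rangle^{1/2}$. For all sufficiently small $\delta$, uniformly in $x_0$ and $x^\dagger$, and all data satisfying (2), the index $n_*$ is well defined and*
$$\|x_{n_*}-x^\dagger\|\le C\inf_{0<\alpha\le\alpha_0}\Big(\beta(\alpha)+\frac\delta{\sqrt\alpha}\Big).\tag{23}$$
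*In particular the error tends to zero as $\delta\to0$. It is $\mathrm O(\delta^{2\mu/(2\mu+1)})$ under (5) with $0<\mu\le1/2$. It is at most $C(\varrho\ell^{-p}+\sqrt\delta)$ if $\|b\|_{H^{s+p}}\le\varrho$ with $0<p\le s$.*

**Proof**

*Step 1:* We use the centre $x^\dagger$, so that $[\xi]_\alpha\le\delta/\sqrt\alpha$. Distinguishing $\alpha_n\ge\delta$ from $\alpha_n<\delta$, we see that
$$\omega_n\delta/\sqrt{\alpha_n}\le\max\{\sqrt\delta,\omega(\delta)\}\qquad\text{for }n\le N_{\max}.$$
Since $\|b\|\le2\varepsilon_0$, the run is $N_{\max}$-admissible for small $\delta$.

For $h=r_\alpha(T^*T)b$ we have $\|h\|^2+\alpha^{-1}\|Th\|^2=\beta(\alpha)^2$. So $|h|_\alpha\le C\beta(\alpha)$ by (11). With $B_n:=\beta(\alpha_n)+\delta/\sqrt{\alpha_n}$, (21) therefore gives
$$|e_{n+1}|_{\alpha_n}\le CB_n+C\theta|e_n|_{\alpha_n}.$$
Since $\beta(\alpha_n)\le q^{-1/2}\beta(\alpha_{n+1})$ and $\|b\|\le C\beta(\alpha_0)$, induction yields $|e_n|_{\alpha_n}\le CB_n$. Using (21) again,
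$$\|e_{n+1}\|\le\beta(\alpha_n)+\frac{\delta}{2\sqrt{\alpha_n}}+C\theta B_n.$$
For small $\theta$ we conclude that, with a constant $C_2$,
$$\|e_n\|\le C_2\beta(\alpha_n)+\delta/\sqrt{\alpha_n}\qquad\text{for }0\le n\le N_{\max}.$$

*Step 2:* We now argue as in [2, Theorem 2.1]. Let $N$ be the first index with $C_2\beta(\alpha_N)\le\delta/\sqrt{\alpha_N}$. If $2\varepsilon_0C_2\le\sqrt q$, then $N\le N_{\max}$. For $N\le n\le N_{\max}$ we have $\|e_n\|\le2\delta/\sqrt{\alpha_n}$. Hence $n_*\le N$ and
$$\|e_{n_*}\|\le\|x_{n_*}-x_N\|+\|e_N\|\le6\delta/\sqrt{\alpha_N}.$$
For $N=0$ this is (23). For $N\ge1$, monotonicity of $\beta$ and minimality of $N$ give
$$\max\{C_2\beta(\alpha),\delta/\sqrt\alpha\}\ge\delta/\sqrt{\alpha_{N-1}}\qquad\text{for every }\alpha,$$
and (23) follows again.

*Step 3:* Since $T$ is injective, $\beta(\alpha)\to0$ as $\alpha\to0$. Under (5) with $\mu\le1/2$ we have $\beta(\alpha)\le\varrho\alpha^\mu$. Finally, with $h$ as in Step 1, (10) gives
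$$\beta(\alpha)^2\le\|h\|_{H^{s-p}}\|b\|_{H^{s+p}}\le C\varrho\nu^{-p}\beta(\alpha),$$
and we take $\alpha=\delta$. ∎

## 5. Divergence with the discrepancy principle

The first lemma shows that a small residual is exceptional. Along a suitable line of inputs it can occur only on a short interval, however small $\alpha_n$ is, apart from a logarithmic factor.

**Lemma 5.1** *Consider two $n$-admissible runs and a singular triple $(\sigma,u,v)$ of level $\alpha_n$. Suppose that for some $\lambda\in\mathbb R$*
$$\Delta b\in\{0,-\lambda u\},\qquad[\Delta\xi-T\Delta b-\lambda Tu]_{\alpha_n}\le\theta|\lambda|.$$
*If $\operatorname{res}_{n+1}\le\varphi\le\alpha_0$ in both runs, then*
$$|\lambda|\le C\nu_n^{2s}\sqrt\varphi.$$
*For $n=0$ the same conclusion holds if $\operatorname{res}_0\le\varphi\le\alpha_0$ in both runs.*

**Proof**

*Preliminaries:* By (17) we have $D_k\le C|\lambda|$ for $k\le n$. Moreover
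$$\Delta\hat z_{k+1}=(\Delta b,0)+L_{\alpha_k}(0,\Delta\xi-T\Delta b).$$
So (22) and Lemma 4.1 give
$$\Big|\Delta z_{k+1}-\Big(\Delta b+\frac{\lambda\sigma^2}{\alpha_k+\sigma^2}\,u,\ \frac{\lambda\sigma}{\alpha_k+\sigma^2}\,v\Big)\Big|_{\alpha_k}\le C\theta|\lambda|,\qquad k\le n.\tag{24}$$
By the definition of $g_{n+1}$,
$$y^\delta-F(x_{n+1})=\alpha_ng_{n+1}-Q_n,\tag{25}$$
where
$$Q_n:=F(x_{n+1})-F(x_n)-F'[x_n](x_{n+1}-x_n).$$

*Step 1: the case $\alpha_n\ge\varphi$.* The partial derivatives of $Q_n$ with respect to $x_{n+1}$ and $x_n$ are $F'[x_{n+1}]-F'[x_n]$ and $-F''[x_n](\cdot,x_{n+1}-x_n)$. Hence (13), (21) and (22) give $[\Delta Q_n]_{\alpha_n}\le C\theta|\lambda|$.

We pair the difference of the two identities (25) with $v$. By (17) and (24), for small $\theta$,
$$2\varphi\ge|\lambda|\Big(\frac{\alpha_n\sigma}{\alpha_n+\sigma^2}-C\theta\sqrt{\alpha_n}\Big)\ge c|\lambda|\sqrt{\alpha_n}.$$
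Thus $|\lambda|\le C\sqrt\varphi$.

*Step 2: the case $\alpha_n<\varphi$.* Here $n\ge1$. By (14), (21) and $\eta_n\le\nu_n^s$,
$$|\langle g_{n+1},1\rangle|=2\pi R\,|f_{g_{n+1}}(0)|\le C\nu_n^s\{g_{n+1}\}_{\alpha_n}\le C\nu_n^{2s}.$$
Pairing (25) with the constant function $1$ and using the area identity (9), we obtain in both runs
$$\|x_{n+1}-x_n\|_{L^2}^2\le C(\varphi+\nu_n^{2s}\alpha_n)\le C\nu_n^{2s}\varphi.$$
On the other hand, (24) for $k=n$ and $k=n-1$ shows that
$$|\langle\Delta(x_{n+1}-x_n),u\rangle|\ge|\lambda|\Big(\frac{\sigma^2}{\alpha_n+\sigma^2}-\frac{\sigma^2}{\alpha_{n-1}+\sigma^2}-C\theta\Big)\ge c|\lambda|.$$
The left side is at most $\|\Delta(x_{n+1}-x_n)\|_{L^2}\|u\|_{H^{2s}}\le C\nu_n^{2s}\sqrt\varphi$.

*Step 3: the initial residual.* For $n=0$, (13) gives $[\Delta(y^\delta-F(x_0))-\lambda Tu]_{\alpha_0}\le C\theta|\lambda|$. Pairing with $v$ yields $|\lambda|\le C\varphi\le C\sqrt\varphi$. ∎

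Next we add a noise component which the iteration turns into a large and permanent error. For the rest of this section let
$$A:=\ell^\kappa,\qquad N:=\max\{n:\alpha_n\ge\delta^3\},$$
and let $(\sigma_*,u_*,v_*)$ be a singular triple of level $\delta^{5/2}$. Then $N\le C\ell$ and
$$\|ATu_*\|\le CA\delta^{5/4}=\mathrm o(\delta).\tag{26}$$

**Lemma 5.2** *The following holds for all sufficiently small $\delta$. Let $\bar x,x_0\in\mathcal B$ and $\xi=ATu_*+\xi'$ with $[\xi']_{\delta^8}\le\ell^{-1/2}$. Then the run with data $F(\bar x)+\xi$ is $N$-admissible.*

*Suppose that it satisfies $\operatorname{res}_n>2\varphi$ for $n=0,\dots,N+1$, where $\varphi\ge\delta$. Then there are data $y^\delta$ with $\|y^\delta-F(\bar x)-\xi\|\le\delta^3$ for which all iterates are well defined and*
$$\operatorname{res}_n>\varphi\ \ (n\le N),\qquad\|x_n-\bar x\|\ge A-2\ \ (n>N),\qquad\lim_{n\to\infty}\operatorname{res}_n=0.\tag{27}$$

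**Proof**

All $\mathrm o(1)$ terms refer to $\delta\to0$ and are uniform in $\bar x$, $x_0$ and $\xi'$.

*Step 1: admissibility.* By (17), $|u_*|_\alpha\le C$ for all $\alpha\ge\delta^8$. So $[\xi]_\alpha\le CA$ for these $\alpha$. If $\alpha_n\ge\delta^2$, then $[\xi]_{\alpha_n}=\mathrm o(1)$ by (26). If $\alpha\le\delta^2$, then
$$\omega(\alpha)A^2\le C\ell^{-\kappa}=\mathrm o(1).\tag{28}$$
Hence $\omega_n(\|b\|+[\xi]_{\alpha_n})\le2\varepsilon_0+\mathrm o(1)$ for $n\le N$.

*Step 2: attainable data.* Apply Lemma 4.4 with $\alpha=\delta^8$, and put $\tilde x:=\bar x+h$ and $y^\delta:=F(\tilde x)$. Then
$$|h|_{\delta^8}\le CA,\qquad\|y^\delta-F(\bar x)-\xi\|\le CA\delta^4\le\delta^3.$$
The change in the data is at most $CA\delta^{5/2}$ in the norm $[\cdot]_{\alpha_N}$, so the new run is again $N$-admissible. By (22), the iterates and residuals up to index $N+1$ change by at most $CA\delta^{5/2}\le\varphi$. This proves the first part of (27).

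From now on $x_n$ denotes the new run. For $\alpha=\alpha_N$ and $\alpha=\delta^8$ we have $r_\alpha(\sigma_*^2)\le C\sqrt\delta$, and therefore $\|K_\alpha\xi-Au_*\|=\mathrm o(1)$. By Lemma 4.4, (21) and (28),
$$\|h-Au_*\|=\mathrm o(1),\qquad\|e_{N+1}-r_{\alpha_N}(T^*T)b-Au_*\|=\mathrm o(1).$$
In particular,
$$\|\tilde x-\bar x\|=A+\mathrm o(1),\qquad\|x_{N+1}-\tilde x\|\le2\varepsilon_0+\mathrm o(1).\tag{29}$$

*Step 3: the remaining iterates.* By (10), $\|h\|_{H^{s'}}\le C\ell^{-3\kappa/2}A=\mathrm o(1)$. So $\tilde x\in\mathcal C$, and we may take it as the new centre. Relative to this centre the data are exact, and with $\tilde b:=x_0-\tilde x$ we have
$$\|\tilde b\|\le CA,\qquad|x_N-\tilde x|_{\alpha_N}\le CA.$$
By (28), Lemma 4.3(a) applies for all $n\ge N$ with $\eta_n=CA$. Writing $\tilde T:=F'[\tilde x]$, we get
$$\|x_{n+1}-\tilde x-r_{\alpha_n}(\tilde T^*\tilde T)\tilde b\|\le C\omega_nA^2,\qquad n\ge N.$$
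The norm $\|r_{\alpha_n}(\tilde T^*\tilde T)\tilde b\|$ decreases to zero as $n\to\infty$, and so does $\omega_n$. Therefore $x_n\to\tilde x$ and $\operatorname{res}_n\to0$. Moreover,
$$\sup_{n>N}\|x_n-\tilde x\|\le\|x_{N+1}-\tilde x\|+\mathrm o(1).$$
Together with (29) this completes the proof of (27). ∎

Combining the two lemmas, we find that at every small noise level the failure occurs near every curve in $\mathcal B$.

**Proposition 5.3** *Let $\delta$ be sufficiently small, $\delta\le\varphi\le\ell^{-6s-8}$ and $\bar x,x_0\in\mathcal B$. Then there are a trigonometric polynomial $\zeta$ of degree at most $\ell^2$ and data $y^\delta$ such that*
$$\|\zeta\|_{H^{2s}}\le C\ell^{3s+3}\sqrt\varphi,\qquad\|y^\delta-F(\bar x+\zeta)\|<\delta,$$
*all iterates are well defined, and (27) holds.*

**Proof**

For $n=0,\dots,N$ choose a singular vector $u^{(n)}$ of level $\alpha_n$, and put $p_n:=P_{\ell^2}u^{(n)}$. By (17), $|p_n-u^{(n)}|_{\alpha_n}\le C\ell^{-s}$.

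Let $a:=\ell^{2s+2}\sqrt\varphi$. For $(\lambda_0,\dots,\lambda_N)\in[-a,a]^{N+1}$ define
$$\zeta:=\sum_{n=0}^N\lambda_np_n,\qquad\xi':=F(\bar x+\zeta)-F(\bar x),\qquad\xi:=ATu_*+\xi'.$$
Then
$$\|\zeta\|_{H^{2s}}+|\zeta|_{\delta^8}\le C\ell^{s+1}a=C\ell^{3s+3}\sqrt\varphi\le C/\ell.$$
By (13), $[\xi']_{\delta^8}\le C/\ell$. So all these runs are $N$-admissible by Lemma 5.2.

If only the coordinate $\lambda_n$ is changed, by an amount $\lambda$, then $\Delta b=0$, and by (13)
$$[\Delta\xi-\lambda Tu^{(n)}]_{\alpha_n}\le|\lambda|\big(|p_n-u^{(n)}|_{\alpha_n}+C/\ell\big)\le\theta|\lambda|.$$
By Lemma 5.1, the values of $\lambda_n$ for which $\operatorname{res}_{n+1}\le2\varphi$ form a set of diameter at most $C\ell^{2s}\sqrt\varphi=Ca\ell^{-2}$. The residuals depend continuously on the parameters. By Fubini's theorem, the set where $\operatorname{res}_{n+1}\le2\varphi$ has relative measure at most $C\ell^{-2}$ in the cube. The same holds for $\operatorname{res}_0$.

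There are $N+2\le C\ell$ such sets, so they do not cover the cube. Choose a point outside their union and apply Lemma 5.2 and (26). ∎

**Theorem 5.4** *Let $x_0\in\mathcal B$, and let $\mathcal Z$ be $C^\infty$ or one of the spaces $H^r$ with $r\ge s$. Then $\mathcal B\cap\mathcal Z$ contains a dense $G_\delta$ set, in the topology of $\mathcal Z$, all of whose elements $x^\dagger$ satisfy*
$$\limsup_{\delta\to0}\ \operatorname{err}(\delta,\tau\delta;x_0,x^\dagger)=\infty\qquad\text{for every }\tau>0.$$

**Proof**

For $m\in\mathbb N$ let $\mathcal O_m$ be the set of all $x^\dagger\in\mathcal B\cap\mathcal Z$ for which there exist $\delta<1/m$, data with $\|y^\delta-F(x^\dagger)\|<\delta$, and an index $N$ such that all iterates are well defined and
$$\operatorname{res}_n>m\delta\ \ (n\le N),\qquad\inf_{n>N}\|x_n-x^\dagger\|>m,\qquad\operatorname{res}_n\to0.$$
This set is open, because for given data the iterates do not depend on $x^\dagger$.

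To see that it is dense, fix $\bar x\in\mathcal B\cap\mathcal Z$ and apply Proposition 5.3 with $\varphi=m\delta$. For every $r$ we have $\|\zeta\|_{H^r}\le\ell^{2r}\|\zeta\|_{L^2}\to0$ as $\delta\to0$. Moreover $\bar x+\zeta\in\mathcal O_m$ for small $\delta$.

By Baire's theorem $\bigcap_m\mathcal O_m$ is a dense $G_\delta$ set. If $x^\dagger\in\mathcal O_m$ and $\tau\le m$, then $N<n_{\tau\delta}<\infty$ for the data above, so the error exceeds $m$. ∎

If the solution is fixed and the initial guess varies, we obtain an almost sure statement which covers all small noise levels.

**Theorem 5.5** *Let $x^\dagger\in\mathcal B$, and let $(\sigma_j,u_j,v_j)$ be a singular system of $F'[x^\dagger]$. Let*
$$x_0=x_0^*+\sum_j\lambda_ju_j,$$
*where $x_0^*$ is fixed and the $\lambda_j$ are independent and uniformly distributed in $[-a_j,a_j]$. Assume that all realizations lie in $\mathcal B$, and that $\inf_ja_j\sigma_j^{-2\mu'}>0$ for some $\mu'\in(0,1/2)$. Then, almost surely,*
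$$\lim_{\delta\to0}\ \operatorname{err}(\delta,\tau\delta;x_0,x^\dagger)=\infty\qquad\text{for every }\tau>0.$$
*In particular, for every $\mu\in(0,1/2)$ and $\varrho>0$ this happens for some $x_0\in\mathcal B$ satisfying (5).*

**Proof**

*Preliminaries:* We use the centre $x^\dagger$. In this proof the constants may also depend on $\mu'$ and $(a_j)$. Choose $\epsilon>0$ with
$$(1+4\epsilon)\mu'\le\tfrac12-\epsilon,$$
and put $a:=\delta^{1/2-\epsilon}$ and $\varphi:=\ell\delta$. For $n\le N$ let $j(n)$ be the index of a singular triple of level $\alpha_n$. Call $n$ *early* if $\alpha_n\ge\delta^{1+4\epsilon}$, and *late* otherwise. The initial guess will prevent a stop at the early steps, and the noise at the late steps.

*Step 1:* For early $n$ we have $a_{j(n)}\ge c\alpha_n^{\mu'}\ge ca$. For late $n$ introduce further independent variables $\lambda'_n$, uniformly distributed in $[-a,a]$, and put
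$$\xi':=\sum_{n\text{ late}}\lambda_n'Tu_{j(n)},\qquad\xi:=ATu_*+\xi'.$$
Then
$$\|\xi'\|\le C\ell a\delta^{1/2+2\epsilon}=\mathrm o(\delta),\qquad[\xi']_{\delta^8}\le C\ell^{s+1}a\le\ell^{-1/2}.$$
So all runs are $N$-admissible by Lemma 5.2.

We apply Lemma 5.1 to the variable $\lambda_{j(n)}$ for early $n$, and to $\lambda_n'$ for late $n$. It shows that the probability that $\operatorname{res}_n\le2\varphi$ for some $n\le N+1$ is at most
$$C\ell\cdot\ell^{2s}\sqrt\varphi/a\le C\ell^{2s+2}\delta^\epsilon.$$
By Fubini's theorem, the same bound holds for the probability of the closed set of those $x_0$ for which this happens with *every* choice of $(\lambda_n')$. For all other $x_0$, Lemma 5.2 and (26) provide data satisfying (2) and (27).

*Step 2:* The probabilities in Step 1 are summable along $\delta_k=2^{-k}$. By the Borel-Cantelli lemma, for almost every $x_0$ such data exist for all large $k$.

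For $\delta_k\le\delta\le2\delta_k$ we use the data belonging to $\delta_k$. For large $k$ we have $\tau\delta\le\delta_k\ln(1/\delta_k)$. Hence (27) gives
$$\operatorname{err}(\delta,\tau\delta;x_0,x^\dagger)\ge(k\ln2)^\kappa-2.$$

*Step 3:* For the last assertion take $\mu<\mu'<1/2$, $x_0^*=x^\dagger$ and $a_j=\epsilon'\sigma_j^{2\mu'}$. Since $\sum_j\sigma_j^{4(\mu'-\mu)}<\infty$, all realizations lie in $\mathcal B$ and satisfy (5) if $\epsilon'$ is small. ∎

Since $F'$ is Lipschitz continuous near $x^\dagger$, the result of [8] quoted in the introduction shows that the last assertion does not extend to $\mu=1/2$.

## 6. Other thresholds for the residual

One might try to repair the discrepancy principle by replacing $\tau\delta$ with a much larger threshold. We show that this cannot restore the optimal rate. For $x_0\in\mathcal B$ let
$$\mathcal S_{p,\varrho}:=\{x\in\mathcal B:\|x-x_0\|_{H^{s+p}}\le\varrho\}.$$

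**Theorem 6.1** *Let $x_0\in\mathcal B$, $0<p\le s$ and $\varrho>0$. For all sufficiently small $\delta$,*
$$\inf_{\varphi>0}\ \sup_{x^\dagger\in\mathcal S_{p,\varrho}}\operatorname{err}(\delta,\varphi;x_0,x^\dagger)\ \ge\ c\varrho\Big(\ln\ln\frac1\delta\Big)^{-p}.$$
*The worst-case error of the Lepskij rule on $\mathcal S_{p,\varrho}$ is at most $C\varrho(\ln\frac1\delta)^{-p}$, and no reconstruction method attains a better order.*

**Proof**

*Step 1:* We show that for all small $\alpha$ there is $x^\dagger\in\mathcal S_{p,\varrho}$ with
$$\|F(x^\dagger)-F(x_0)\|\le\sqrt\alpha,\qquad\|x^\dagger-x_0\|\ge c\varrho\,\nu(\alpha)^{-p}.\tag{30}$$
Use the centre $x_0$ and a singular triple $(\sigma,u,v)$ of level $\alpha$. Apply Lemma 4.4 to $\xi=\epsilon Tu$. We have $[\xi]_\alpha\le C\epsilon$ and $\|K_\alpha\xi\|\ge c\epsilon$. For small $\epsilon$ we obtain $h$ with
$$c\epsilon\le\|h\|\le C\epsilon,\qquad\|h\|_{H^{s+p}}\le C\nu^p\epsilon,\qquad\|F(x_0+h)-F(x_0)\|\le C\epsilon\sqrt\alpha.$$
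The second bound follows by interpolation between $H^s$ and $H^{2s}$. Taking $\epsilon=c\varrho\nu^{-p}$ and $x^\dagger=x_0+h$ gives (30).

*Step 2:* If $\varphi>\ell^{-6s-8}$, use (30) with $\sqrt\alpha=\ell^{-6s-8}$ and exact data. Then $n_\varphi=0$, and the error is at least $c\varrho(\ln\ell)^{-p}$.

If $\varphi\le\ell^{-6s-8}$, apply Proposition 5.3 with $\bar x=x_0$ and the threshold $\max\{\varphi,\delta\}$. Since $\|\zeta\|_{H^{2s}}\le C/\ell$, the solution $x^\dagger=x_0+\zeta$ lies in $\mathcal S_{p,\varrho}$. By (27) the error is at least $\ell^\kappa-3$.

*Step 3:* The upper bound for the Lepskij rule is contained in Theorem 4.5. By (30) with $\alpha=\delta^2$, the data $F(x_0)$ are compatible with two elements of $\mathcal S_{p,\varrho}$ at distance at least $c\varrho\ell^{-p}$. Hence this order cannot be improved. ∎

## 7. Discussion

By (27), in our examples the error remains large at all indices beyond $N$. Theorems 5.4 and 5.5 therefore also rule out every rule that never stops before the discrepancy principle does. One such rule is that of [9], which requires in addition a small linearized residual.

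The results concern the continuous planar problem and worst-case noise, as in the usual definition of a regularization method. We claim no divergence in norms weaker than that of $\mathcal X$, for random noise, or for a fixed discretization. The difficulty with $\tau$ reported in [2] is consistent with the mechanism found here, but our theorems do not show that it was caused by it. The scattering problem considered in [2] is not covered.

Under Assumption 2.1 the conclusions are as follows.

- With the discrepancy principle, the worst-case error of the IRGNM is unbounded for generic solutions, however large $\tau$ is chosen.
- The exponent $\mu=1/2$, which separates the two parts of the classical convergence theory, is for this problem the exact threshold below which small source elements no longer guarantee convergence of the discrepancy principle.
- On balls in $H^{s+p}$, $0<p\le s$, any threshold for the residual gives at best a doubly logarithmic rate.
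- The Lepskij rule selects from the same iterates an approximation of optimal order, although condition (6) is violated.
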